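# Byzantine-robust distributed sparse learning at the optimal rate for unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract** Existing Byzantine-robust methods for distributed sparse regression fix a convex loss in advance and converge at a square-root rate. We show that this rate can be far from optimal. We construct one estimator that competes with all Lipschitz convex losses at once, with no assumption on the noise law and no moment condition on the covariates. For every log-concave noise law, it attains the minimax rate that would be available if the law were known. Suppose there are $m$ machines with $n$ observations each, a Byzantine fraction $\alpha$, and $s$ active variables among $p$. Under uniform or exponential noise, the error falls from $\alpha\sqrt{s/n}+\sqrt{s\log p/(mn)}$ to $\alpha/n+s\log p/(mn)$. In general, the optimal rate is not the sum of a sampling term and a contamination term. We also give a polynomial-time method that adapts to the noise and improves the earlier bound polynomially for such laws.

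**Keywords** Byzantine robustness · *M*-estimation · Noise adaptation · Minimax rate

## 1 Introduction

When data are spread over many machines, some machines may break down or fall into hostile hands and then report anything at all (Lamport et al. 1982). We ask how accurately a sparse regression vector can be learned under such Byzantine failures. Each of $m$ machines stores $n$ independent observations from the model

$$Y=X^{\mathrm T}\beta^*+\epsilon, \tag{1}$$

where $\epsilon$ is independent of $X\in\mathbb R^p$ and $\beta^*$ has at most $s$ nonzero entries. Put $N=mn$. An adversary who sees all the data seizes at most $\alpha m$ machines and controls their messages to the master.

Tu, Liu and Mao (2023) proposed the SLARD method for this model. It fixes a convex loss and combines median-aggregated gradients with a penalized Newton step. Their main result (their Corollary 1 and Theorem 3) is that, after enough rounds,

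$$|\widehat\beta-\beta^*|_2=O_{\mathbb P}\Big(\alpha\sqrt{\frac sn}+\sqrt{\frac{s\log n}{N}}\Big). \tag{2}$$

Their conditions include sub-Gaussian covariates, an irrepresentable condition, $p$ polynomial in $n$, and $\max\{ms,s^3\}\log n=o(n)$. Wang et al. (2026) obtain the same order for the pseudo-Huber loss and also study quantile and hinge losses. Wu and Shi (2026) treat composite quantile regression on heterogeneous machines. The usual benchmark in this literature is the lower bound of Yin et al. (2018), whose Byzantine term is $\alpha/\sqrt n$.

That benchmark is derived for Gaussian data. Faster rates under irregular noise are classical when there is no adversary (Ibragimov and Has'minskii 1981; Smith 1994; Chernozhukov 2005). Yi and Neykov (2024) study regression, including the sparse case, with noise known to be uniform. For an unknown noise law, the closest works are those of Kao et al. (2024) and Compton and Valiant (2025), who obtain fast adaptive rates for a scalar location up to logarithmic factors. Feng et al. (2024) select the convex loss with the smallest asymptotic variance in fixed dimension. None of these works allows Byzantine machines.

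In this paper we replace (2) by the optimal rate for the noise at hand. The rate is a modulus $\rho$ of the noise law, evaluated at

$$x=\sqrt{\frac{\alpha^2}{n}+\frac DN},\qquad y=\frac\alpha n+\frac DN, \tag{3}$$

where $D$ is of order $s\log p$. We prove three results.

1. One estimator attains $\rho(Cx,Cy)$, up to a constant factor, for every noise law. It needs neither the law nor $\alpha$, and $m$ is unrestricted (Theorem 1).
2. For every log-concave law, no protocol does better, even if it knows the law. The constants do not depend on the law (Theorem 2 and Corollary 1).
3. A polynomial-time method attains the corresponding bound for quantile losses, with $n$ replaced by $n/\{s\log(3/\alpha)\}$ in the Byzantine terms (Theorem 3).

For regular noise such as the Gaussian, $\rho$ has the familiar order $x$. Our contribution concerns the other cases. For Gamma noise with shape $k\in[1,2)$, for example, the minimax rate is

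$$\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac{s\log p}{N}}\Big)^{2-2/k}\Big(\frac\alpha n+\frac{s\log p}{N}\Big)^{2/k-1}. \tag{4}$$

To our knowledge, such rates have not been obtained under Byzantine failures, even for a known noise law.

### 1.1 Paper organization and notations

Section 2 defines the modulus and the two methods. Section 3 states the assumptions and theorems, and Section 4 discusses what remains open. The proofs are in the Appendix.

We write $\bar p=\max\{p,N\}$ and $S=\operatorname{supp}(\beta^*)$. A vector is $k$-sparse if it has at most $k$ nonzero entries. The map $\mathcal P_k$ keeps the $k$ entries of largest magnitude, and $v_I$ agrees with $v$ on $I$ and vanishes elsewhere. The positive constants $c,C$ may change from line to line. They depend only on the constants $\kappa,\delta$ of Section 3, except in the examples, where they may also depend on the noise law.

## 2 Proposed methods

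### 2.1 A modulus for choosing the loss

A *score* is a bounded, nondecreasing, nonconstant function $\psi:\mathbb R\to\mathbb R$. Scores are the derivatives of Lipschitz convex losses. A *step* is the indicator of $(z,\infty)$ or $[z,\infty)$, and corresponds to a quantile loss. Put

$$a_\psi(r)=\mathbb E\psi(\epsilon+r)-\mathbb E\psi(\epsilon-r),\qquad \sigma_\psi^2=\operatorname{Var}\psi(\epsilon),\qquad \operatorname{osc}(\psi)=\sup\psi-\inf\psi .$$

For $x,y>0$ define

$$\rho(x,y)=\inf\big\{r>0:\ a_\psi(r)\ge x\sigma_\psi+y\operatorname{osc}(\psi)\text{ for some score }\psi\big\}, \tag{5}$$

with $\inf\emptyset=\infty$. This is the smallest shift that some score detects against an error of Bernstein form. Let $\rho_1\ge\rho$ be the same infimum restricted to steps. The following examples are verified in Appendix D.

**Example 1** (Arbitrary noise) If an interval of length $\sigma$ has probability at least $1/2$, then $\rho_1(x,y)\le4\sigma(x+y)$ whenever $x+y\le1/4$.

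**Example 2** (A jump at an endpoint) For uniform, exponential or Pareto noise and small $y$, we have $\rho(x,y)\asymp\rho_1(x,y)\asymp y$.

**Example 3** (Gamma noise) For shape $k\in(1,2)$, small $x$ and $x^2\le y\le x$, we have $\rho(x,y)\asymp\rho_1(x,y)\asymp x^{2-2/k}y^{2/k-1}$. The upper bound does not need $x^2\le y$.

### 2.2 Testing all scores at once

Fix an integer $K\ge1$ and a large constant $C_0$, and set

$$D=s\log\bar p+K\log N,\qquad \nu=\big\lfloor\min\{n/2,\ N/(C_0D)\}\big\rfloor .$$

Cut each machine's sample into $\lfloor n/(2\nu)\rfloor$ blocks of $\nu$ disjoint pairs. Let $M$ be the total number of blocks and $d=D/M$. Let $\Psi_K$ be the set of weighted sums of at most $K$ steps, with weights that are powers of two in $[N^{-2},1]$.

Take an $s$-sparse candidate $\beta$, a $2s$-sparse direction $u$ and $\psi\in\Psi_K$. The $i$-th pair of a block contributes

$$q_i=\operatorname{sgn}\{u^{\mathrm T}(X_i-X_i')\}\,\{\psi(Y_i-X_i^{\mathrm T}\beta)-\psi(Y_i'-X_i'^{\mathrm T}\beta)\},$$

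where $\operatorname{sgn}(0)=1$. At $\beta=\beta^*$ this variable is symmetric, whatever the laws of $X$ and $\epsilon$. With $\delta$ such that $\alpha\le1/2-\delta$, we summarize a block by

$$\phi=\max\Big\{-1,\min\Big\{1,\sum_iq_i\Big\}\Big\},\qquad \chi=\mathbb I\Big\{\sum_iq_i>\Big(\frac2\delta\sum_iq_i^2\Big)^{1/2}\Big\}.$$

Write $\widehat{\mathbb E}$ for the average over the $M$ reported blocks.

> **Algorithm 1** Score testing
>
> 1. Collect the reported samples.
> 2. Retain the $s$-sparse $\beta$ for which $\widehat{\mathbb E}\chi\le1/2$ for all $(u,\psi)$.
> 3. For a large constant $C_1$, output a retained $\beta$ minimizing
> $$\mathcal J(\beta)=\max_{u,\psi}\big\{\widehat{\mathbb E}\phi-C_1(d\,\widehat{\mathbb E}\phi^2)^{1/2}\big\}.$$
>
> Output $0$ if $\nu=0$ or nothing is retained.

The statistics take finitely many values on a given data set, so the extrema are attained.

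**Remark 1** Minimizing the worst directional sign statistic is the idea of regression depth (Rousseeuw and Hubert 1999; Gao 2020). Clipping a test statistic goes back to Huber (1965). The second term of $\mathcal J$ lets us compare scores with very different variances, including scores that respond to only a few observations.

### 2.3 A polynomial-time method with a moving loss

Algorithm 1 is an exhaustive search on raw data. Our second method uses residuals and gradients. Each iteration takes a logistic score whose width follows the current error, and centres it where the residuals are informative. For this method put $D=s\log\bar p$ and

$$\bar x=\sqrt{\frac{\alpha^2s\log(3/\alpha)}{n}+\frac DN},\qquad \bar y=\frac{\alpha s\log(3/\alpha)}{n}+\frac DN .$$

Let $\gamma=\kappa^2/160$ and $s'=\min\{p,\lceil s+s/\gamma^2\rceil\}$, with $\kappa$ from Assumption B below. Let $C_2,C_3$ be large constants. A *trimmed mean* of $m$ reports discards the $\lfloor\alpha m\rfloor$ largest and the $\lfloor\alpha m\rfloor$ smallest values in each coordinate and averages the rest.

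> **Algorithm 2** Moving logistic score
>
> **Input:** an $s$-sparse $\widehat\beta^{(0)}$, a deterministic radius $R_0>0$, and $T$. For $t=0,\dots,T-1$:
>
> 1. Put $R_t=(1-\gamma)^tR_0$ and $W=C_2R_t$. Round the entries of $\widehat\beta^{(t)}$ to the nearest multiples of $\gamma R_t/\sqrt{s'}$ and broadcast the result $\beta$. The machines return their residuals $e_i=Y_i-X_i^{\mathrm T}\beta$.
> 2. For $z\in W\mathbb Z$ let $\psi_z(e)=[1+\exp\{-(e-z)/W\}]^{-1}$. Let $\widehat\tau_z$ and $\widehat A_z$ be the trimmed means of the local averages of $\psi_z(e_i)$ and of $\psi_z(e_i)\{1-\psi_z(e_i)\}$. Put $\widehat v_z=\min\{\widehat\tau_z,1-\widehat\tau_z\}$.
> 3. Choose any $z$ with $\widehat A_z\ge C_3(\bar x\sqrt{\widehat v_z}+\bar y)$. If there is none, stop and output $\widehat\beta^{(t)}$.
> 4. Each machine returns the average of $\frac12(X_i-X_i')\{\psi_z(e_i)-\psi_z(e_i')\}$ over $\lfloor n/2\rfloor$ disjoint pairs. With $\widehat g$ their trimmed mean, set
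> $$\widehat\beta^{(t+1)}=\mathcal P_{s'}\big\{\beta+\kappa W\widehat g/(5\widehat A_z)\big\}.$$
>
> **Output:** $\widehat\beta^{(T)}$.

Only centres within $W\log N$ of a reported residual can pass Step 3, so an iteration takes polynomial time. Each machine sends $n+p$ numbers per iteration.

**Remark 2** Trimmed gradients are due to Yin et al. (2018), and Liu et al. (2019) combined them with hard thresholding. The enlarged sparsity $s'$ follows Jain et al. (2014). Smoothing the noise to obtain finite-sample guarantees appears in Gupta et al. (2022).

## 3 Theoretical properties

**Assumption A** *There is $\kappa\in(0,1)$ such that, for every $2s$-sparse unit vector $u$, some $z\in\mathbb R$ satisfies $\mathbb P(u^{\mathrm T}X\ge z+\kappa)\ge\kappa$ and $\mathbb P(u^{\mathrm T}X\le z-\kappa)\ge\kappa$.*

**Assumption B** *There is $\kappa\in(0,1)$ such that $\mathbb E\exp\{\kappa(u^{\mathrm T}X)^2\}\le2$ for every unit vector $u$, and the eigenvalues of $\Sigma=\operatorname{Cov}(X)$ lie in $[\kappa,1/\kappa]$.*

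**Assumption C** *We have $n\ge2$ and $0\le\alpha\le1/2-\delta$ for a constant $\delta>0$.*

Assumption A involves no moments. By the Paley–Zygmund inequality, it follows from Assumption B with a different $\kappa$. For centred covariates, Assumption B follows from the design conditions of Tu et al. (2023). An intercept cannot be separated from an unknown noise law, so we absorb it into $\epsilon$.

### 3.1 Theoretical results for score testing

**Theorem 1** *Suppose Assumptions A and C hold, and let $\epsilon$ have any law. Run Algorithm 1 with $K=2\lceil\log_2N\rceil+2$. Define $x,y$ by (3) with $D=s\log\bar p+K\log N$. With probability at least $1-\exp(-D)$, simultaneously for all attacks,*

$$|\widehat\beta-\beta^*|_2\le\kappa^{-1}\rho(Cx,Cy).$$

*If $K=1$ is used instead, the same statement holds with $\rho_1$ in place of $\rho$.*

By Example 1, the bound with $K=1$ is never of larger order than (2) for a fixed noise law in the regime of Tu et al. (2023). By Examples 2 and 3, it can be polynomially smaller. The next theorem shows that the modulus cannot be improved.

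**Theorem 2** *There are absolute constants $c,p_0>0$ with the following property. Let $X\sim\mathcal N(0,I_p)$ and let $\epsilon$ have any log-concave density. Suppose $p\ge p_0$, $s\le\sqrt p$ and $\alpha\le1/2$. Define $x,y$ by (3) with $D=s\log p$, and suppose $y\le c$. Then for every protocol there are an $s$-sparse $\beta^*$ and an attack such that*

$$\mathbb P\{|\widehat\beta-\beta^*|_2\ge c\rho(x,y)\}\ge1/2 .$$

*This holds even if the density is known, communication is unlimited, and the master has $n$ further incorruptible observations.*

For log-concave noise, constants can be moved outside $\rho$ (Lemma 3). The two theorems therefore match.

**Corollary 1** *In the setting of Theorem 2, suppose also that Assumption C holds, $\log N=O(\log p)$, $\log^2N=O(s\log p)$, and $y$ is below a sufficiently small constant. Then the minimax error has order $\rho(x,y)$, and Algorithm 1 attains it. All constants are uniform over log-concave densities.*

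For uniform, exponential and Gamma noise as above, $K=1$ suffices, so the condition on $\log^2N$ is not needed. This gives the minimax rates $\alpha/n+s\log p/N$ and (4).

**Remark 3** Robust minimax rates often equal the uncontaminated rate plus the error that remains with infinitely many samples (Chen et al. 2016). This fails here. Take $k=3/2$ and $s\log p/m=\alpha^{3/2}$ in (4). The uncontaminated rate and the limit as $m\to\infty$ both have order $\alpha n^{-2/3}$, but the minimax rate has order $\alpha^{5/6}n^{-2/3}$. The adversary erases the observations nearest the endpoint, and the remaining observations are less informative.

### 3.2 Theoretical results for the polynomial-time method

**Theorem 3** *Suppose Assumptions B and C hold, and let $\epsilon$ have any law. Outside an event of probability at most $T\bar p^{-s}$, the following holds for all attacks and all $s$-sparse initial values with $|\widehat\beta^{(0)}-\beta^*|_2\le R_0$. The output of Algorithm 2 satisfies*

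$$|\widehat\beta-\beta^*|_2\le R:=\min\Big\{R_0,\ \max\big\{\rho_1(C\bar x,C\bar y),\ (1-\gamma)^TR_0\big\}\Big\}.$$

One may start from zero with any $R_0\ge|\beta^*|_2$. One may also start from SLARD, taking its error bound as $R_0$, and then the guarantee is never weaker than (2). For the laws in Example 2 and small $\bar y$, logarithmically many iterations give

$$|\widehat\beta-\beta^*|_2\le C\Big(\frac{\alpha s\log(3/\alpha)}{n}+\frac{s\log\bar p}{N}\Big). \tag{6}$$

Restricting to steps costs little. By Lemmas 1 and 3, $\rho_1(x,y)\le C\sqrt{\log N}\,\rho(x,y)$ for every log-concave law when $x,y$ are as in (3) and $y\log N\le c$.

Since $|\cdot|_\infty\le|\cdot|_2$, Theorem 3 also gives support recovery.

**Corollary 2** *On the event of Theorem 3, the set $\{l:|\widehat\beta_l|>R\}$ is contained in $S$. It equals $S$ if $\min_{l\in S}|\beta_l^*|>2R$.*

Under the growth conditions of Tu et al. (2023), the threshold (6) is of smaller order than their threshold $\alpha/\sqrt n+\sqrt{\log n/N}$. It needs no irrepresentable condition.

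## 4 Concluding remarks

We have determined the minimax rate of Byzantine-robust sparse regression for each log-concave noise law and shown that it can be attained without knowing the law. The optimal estimator takes exponential time. The polynomial-time method loses powers of $s$ in its Byzantine terms and uses logarithmically many rounds, whereas SLARD uses a constant number. We do not know how much of this loss is necessary. Our lower bound lets the adversary choose machines after seeing the data, and the exact rate for a Byzantine set fixed in advance is not settled here.

## Appendix

### A Proof of Theorem 1

The first lemma is a dyadic quantization, a device used for likelihood ratios by Pensia et al. (2024).

**Lemma 1** *Let $K=2\lceil\log_2N\rceil+2$, $x\le Ny$ and $r>\rho(3x,3y)$. There is a weighted sum $\psi$ of at most $K$ steps with $a_\psi(r)\ge x\sigma_\psi+y$. Its weights are powers of two, are at least $1/(4N)$, and sum to at most one. Moreover, $\rho_1(x/\sqrt K,y)\le\rho(3x,3y)$.*

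*Proof.* Choose a score $\psi_0$ with oscillation one and $a_{\psi_0}(r)\ge3(x\sigma_{\psi_0}+y)$. Subtract a median of $\psi_0(\epsilon)$, so that $|\psi_0|\le1$ and $\mathbb E\psi_0(\epsilon)^2\le2\sigma_{\psi_0}^2$. We have

$$a_{\psi_0}(r)=\int_{-1}^1a_{\mathbb I\{\psi_0>t\}}(r)\,dt .$$

Cut $(-1,1)$ into $K$ intervals at $0$ and $\pm2^{-j}$, $1\le j\le\lceil\log_2N\rceil$. Inside each interval $I$, choose $t_I$ at which the integrand is at least its average over $I$. Put $\psi_1=\sum_I|I|\,\mathbb I\{\psi_0>t_I\}-1$. Then $a_{\psi_1}(r)\ge a_{\psi_0}(r)$.

The function $\psi_1$ rounds each value of $\psi_0$ to an endpoint of its interval. Hence $|\psi_1|\le2|\psi_0|+1/N$ and $\sigma_{\psi_1}\le3\sigma_{\psi_0}+1/N$. Let $\psi$ be $\psi_1/2$ with its constant terms dropped. Then

$$x\sigma_\psi+y\le\tfrac32(x\sigma_{\psi_0}+y)\le a_\psi(r).$$

Finally, write $\psi=\sum_jw_jh_j$ with steps $h_j$. Steps are nonnegatively correlated, so $\sigma_\psi\ge K^{-1/2}\sum_jw_j\sigma_{h_j}$. Since $a_\psi$ is linear in $\psi$, some $j$ satisfies $a_{h_j}(r)\ge xK^{-1/2}\sigma_{h_j}+y$. ∎

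Denote the constant in Theorem 1 by $L$. We choose it last, and no other constant depends on it. If $Ly>1$, then $\rho(Lx,Ly)=\infty$. We may therefore assume $N\ge LD$, so $N$ is large and $\nu\ge1$. The construction of the blocks gives $M\nu\ge N/4$ and $1/\nu\le C(1/n+D/N)$. Thus

$$d\le4/C_0,\qquad(\alpha+\sqrt d)/\sqrt\nu\le Cx,\qquad(\alpha+d)/\nu\le Cy. \tag{7}$$

Write $\mathbb E_M$ for the average over the blocks before corruption.

**Lemma 2** *With probability at least $1-\exp(-D)$, for all $(\beta,u,\psi)$ and $h\in\{\phi,\chi\}$,*

$$|\mathbb E_Mh-\mathbb Eh|\le C\{(d\,\mathbb Eh^2)^{1/2}+d\},\qquad \mathbb E_Mh^2\le2\mathbb Eh^2+Cd,\qquad \mathbb Eh^2\le2\mathbb E_Mh^2+Cd .$$

*Here $C$ is absolute.*

*Proof.* Any $J$ affine functions on $\mathbb R^k$ have at most $(2J+1)^k$ sign patterns. Fix the supports of $u$ and $\beta$, the weights of $\psi$, and whether each step is open or closed. The statistics are then determined by the signs of linear functions of $u$ and of affine functions of $\beta$ and the thresholds. On any $2M$ blocks, the class of all $\phi,\phi^2,\chi$ therefore has at most

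$$3p^{3s}(C\log N)^K(CN)^{2s}(CNK)^{s+K}\le\exp(CD)$$

distinct value vectors.

Let $h_j$ be the value of $h$ on block $j$, and $h_j'$ its value on an independent copy. Let $\eta_j$ be independent random signs. For real $\lambda$, Jensen's inequality and symmetry give

$$\begin{aligned}
&\mathbb E\sup_h\exp\sum_j\{\lambda(h_j-\mathbb Eh)-\lambda^2(h_j^2+\mathbb Eh^2)\}\\
&\qquad\le\mathbb E\sup_h\exp\sum_j\{\lambda\eta_j(h_j-h_j')-\tfrac12\lambda^2(h_j-h_j')^2\}\le\exp(CD).
\end{aligned}$$

The last step sums over the value vectors and uses $\cosh t\le\exp(t^2/2)$. By Markov's inequality and a union bound, with the stated probability,

$$|\mathbb E_Mh-\mathbb Eh|\le\lambda(\mathbb E_Mh^2+\mathbb Eh^2)+Cd/\lambda$$

for all $h$ in the class and all powers of two $\lambda\in[1/N,1/4]$. Apply this to $h^2$ with $\lambda=1/4$, using $h^4\le h^2$, to get the last two claims. Then take $\lambda\asymp\{d/(\mathbb Eh^2+d)\}^{1/2}$ to get the first. ∎

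We work on the event of Lemma 2. Corruption changes the average of $\phi$ by at most $2\alpha$, and the averages of $\phi^2$ and $\chi$ by at most $\alpha$. Choose $C_0$ so large that $d\le1$ and $|\mathbb E_M\chi-\mathbb E\chi|\le\delta/4$.

**Step 1: what the output satisfies.** At $\beta^*$ the $q_i$ are independent and symmetric, so $\mathbb E\phi=0$. Chebyshev's inequality, conditionally on the $|q_i|$, gives $\mathbb E\chi\le\delta/2$. Hence $\beta^*$ is retained. For large $C_1$, Lemma 2 gives $\mathcal J(\beta^*)\le C(\alpha+d)$.

The output is retained and has no larger objective. Applying Lemma 2 again, we find that at $\beta=\widehat\beta$, for all $(u,\psi)$,

$$\mathbb E\chi\le1-\delta/2,\qquad \mathbb E\phi\le C\{\alpha+d+(d\,\mathbb E\phi^2)^{1/2}\}. \tag{8}$$

Here the expectations treat $\beta$ as fixed. It suffices to show that (8) fails whenever $\Delta=\beta^*-\beta$ satisfies $r:=\kappa|\Delta|_2>\rho(Lx,Ly)$.

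**Step 2: the signal in one pair.** Lemma 1 provides $\psi$ with $\operatorname{osc}(\psi)\le1$ and $a_\psi(r)\ge(L/3)(x\sigma_\psi+y)$. When $K=1$, the definition of $\rho_1$ provides such a step directly. By Assumption A, there is $z$ such that $U=X^{\mathrm T}\Delta-z$ has $\mathbb P(U\ge r)\ge\kappa$ and $\mathbb P(U\le-r)\ge\kappa$.

Use $u=\Delta$ and the score $\lambda\psi(\cdot-z)$, with $\lambda$ chosen below. Let $U'$ be an independent copy of $U$, and let $U^+$ and $U^-$ be the larger and smaller of the two. Then $q_i/\lambda$ has the law of

$$\xi=\psi(\epsilon+U^+)-\psi(\epsilon'+U^-).$$

The variable $\xi^0=\psi(\epsilon+U^-)-\psi(\epsilon'+U^-)$ is symmetric, and $\xi\ge\xi^0$.

Put $\mu(t)=\mathbb E\psi(\epsilon+t)$ and $a=\mathbb E\xi=\mathbb E|\mu(U)-\mu(U')|$. Given $U$, the copy $U'$ lies on the other side of zero with probability at least $\kappa$. Therefore

$$a\ge\kappa\,\mathbb E|\mu(U)-\mu(0)|\ge\kappa^2a_\psi(r).$$

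Since $\psi$ is monotone with oscillation at most one,

$$\mathbb E\{\psi(\epsilon+U)-\mu(0)\}^2\le2\sigma_\psi^2+2\,\mathbb E|\mu(U)-\mu(0)|\le2\sigma_\psi^2+2a/\kappa .$$

Replacing $U$ by $U^\pm$ at most doubles this bound. So $\mathbb E\xi^2$ and $\mathbb E(\xi^0)^2$ are at most $V:=16(\sigma_\psi^2+a/\kappa)$. Using $x^2\le y$, we obtain

$$x\sqrt V+y\le4x\sigma_\psi+4\sqrt{ya/\kappa}+y\le Ca/\sqrt L. \tag{9}$$

**Step 3: a strong block signal.** Suppose $\nu a^2\ge64V/\delta^2$, and take $\lambda=1$. Chebyshev's inequality gives $\mathbb P(\sum q_i\le\nu a/2)\le\delta/8$. Markov's inequality gives $\mathbb P(\sum q_i^2>8\nu V/\delta)\le\delta/8$. Outside these two events $\chi=1$. Hence $\mathbb E\chi\ge1-\delta/4$, contradicting (8).

**Step 4: a weak block signal.** Suppose $\nu a^2<64V/\delta^2$. Choose a power of two $\lambda\asymp(1+\sqrt{\nu V})^{-1}$ with

$$\lambda\le1/2,\qquad\lambda^2(\nu V+\nu^2a^2)\le1/8 .$$

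Since $\lambda\ge c/\sqrt N$ and $N$ is large, the score belongs to $\Psi_K$.

Start from $\lambda\sum_i\xi_i^0$, whose clipped value has mean zero. Replace $\xi_i^0$ by $\xi_i$ one index at a time. No replacement decreases the clipped sum. At replacement $i$, the sum of the other terms is independent of $(\xi_i,\xi_i^0)$ and has second moment at most $1/8$. It thus lies in $[-1/2,1/2]$ with probability at least $1/2$, and in that case no clipping occurs. Each replacement therefore adds at least $\lambda a/2$ to the mean, and

$$\mathbb E\phi\ge\nu\lambda a/2,\qquad \mathbb E\phi^2\le\lambda^2(\nu V+\nu^2a^2)\le C\lambda^2\nu V .$$

Substituting in (8) and using (7) gives

$$a\le C\Big\{(\alpha+d)\frac{1+\sqrt{\nu V}}{\nu}+\sqrt{\frac{dV}{\nu}}\Big\}\le C(x\sqrt V+y).$$

This contradicts (9) when $L$ is large. ∎

### B Proof of Theorem 2

All constants in this section are absolute. Let $f$ be the log-concave density, put $f_t=f(\cdot-t)$, and let $\ell$ be the length of the interval $\{f\ge\|f\|_\infty/3\}$.

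**Lemma 3** *If $\lambda\ge1$ and $\lambda(x+y)\le1/20$, then $\rho(x,y)\le3\ell(x+y)$ and $\rho(\lambda x,\lambda y)\le7\lambda\rho(x,y)$.*

*Proof.* By concavity of $\log f$, the set $\{f\ge\|f\|_\infty\exp(-t)\}$ has length at most $\ell\max\{1,t\}$. Integrating over levels gives $\ell\|f\|_\infty\ge1/2$. A step at the midpoint of $\{f\ge\|f\|_\infty/3\}$ therefore has $a_\psi(r)\ge r/(3\ell)$ for $r\le\ell/2$. This proves the first claim.

Now let $6\lambda r\le\ell$, fix $z$, and put $H=\sup_{[z-r,z+r]}f$. The interval $\{f\ge H/3\}$ meets $[z-r,z+r]$ and has length at least $\ell$. Hence

$$\mathbb P(|\epsilon-z|\le7\lambda r)\ge6\lambda r\cdot H/3\ge\lambda\,\mathbb P(|\epsilon-z|\le r).$$

Integrating against $d\psi(z)$ gives $a_\psi(7\lambda r)\ge\lambda a_\psi(r)$ for every score. The first claim allows us to let $r\downarrow\rho(x,y)$. ∎

Let $\eta\in(0,1)$ be a small constant. Put $r=\frac12\rho(\sqrt\eta\,x,\eta y)$ and $\theta=x^2/y\le1$. If $y$ is small in terms of $\eta$, Lemma 3 gives

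$$\eta\,\rho(x,y)/14\le r\le\ell .$$

For two densities define

$$d_\theta(g,h)=\int\frac{(g-h)^2}{\theta(g+h)+|g-h|}.$$

The integrand is the perspective of the convex function $w^2/(\theta+|w|)$, so $d_\theta$ is jointly convex.

**Step 1: small shifts.** Let $0<t\le r$. By log-concavity, $w=(f_t-f)/(f_t+f)$ is nondecreasing where it is defined. Extend it monotonically, and let $\psi$ be $w/\theta$ clipped to $[-1,1]$. The quantity $A=\int(f_t+f)w\psi$ satisfies

$$d_\theta(f,f_t)\le A=\mathbb E\psi(\epsilon+t)-\mathbb E\psi(\epsilon)\le a_\psi(r),\qquad\sigma_\psi^2\le A/\theta .$$

If $A\ge4\eta y$, then

$$\sqrt\eta\,x\sigma_\psi+\eta y\operatorname{osc}(\psi)\le\sqrt{\eta yA}+2\eta y\le A,$$

which contradicts the definition of $r$. Thus $d_\theta(f,f_t)\le4\eta y$ for $|t|\le r$.

**Step 2: all shifts.** Write $F(a,b)$ for the integrand of $d_\theta$ at values $a,b\ge0$. It increases when the interval between $a$ and $b$ is enlarged. On either half of that interval it is at least $F(a,b)/6$. Hence $F(a,b)\le6\{F(a,b')+F(b',b)\}$ for every $b'\ge0$. It follows that $d_\theta(f,f_{2t})\le12\,d_\theta(f,f_t)$. Iterating gives, for all real $t$,

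$$d_\theta(f,f_t)\le C\eta y(1+|t|/r)^4. \tag{10}$$

**Step 3: a common reference law.** Put $g=\int f_{rt}\,\frac12\exp(-|t|)\,dt$. For every real $\omega$,

$$d_\theta(f_{r\omega},g)\le C\eta y(1+|\omega|)^4,\qquad f_{r\omega}\le C\exp(|\omega|)\,g. \tag{11}$$

The first bound follows from (10) and convexity. For the second, fix $z$. The interval $\{f\ge f(z-r\omega)/3\}$ contains $z-r\omega$ and has length at least $r$. So $f_{rt}(z)\ge f_{r\omega}(z)/3$ for all $t$ in some unit interval containing $\omega$, and we integrate over that interval.

For a unit vector $v$, let $P_v$ be the law of $(X,Y)$ when $\beta^*=rv$. Under $P_0$, let $X\sim\mathcal N(0,I_p)$ and $Y\sim g$ be independent. Average (11) over $\omega=v^{\mathrm T}X$. Since the denominator in $d_\theta(f_{r\omega},g)$ is at most $C\exp(|\omega|)g$, we get

$$d_\theta(P_v,P_0)\le C\eta y,\qquad\chi^2(P_v\,\|\,P_0)\le C\eta y. \tag{12}$$

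Now put $h=dP_v/dP_0-1$ and $\bar h=h\,\mathbb I\{|h|\le\theta/2\}$. Define a probability measure $\widetilde P_v$ by $d\widetilde P_v/dP_0=1+\bar h-\mathbb E_0\bar h$. We have $d_\theta(P_v,P_0)\ge\mathbb E_0\{h^2/(2\theta+2|h|)\}$. Therefore $\mathbb E_0|h-\bar h|\le6d_\theta(P_v,P_0)$ and $\mathbb E_0\bar h^2\le3\theta d_\theta(P_v,P_0)$. As $\mathbb E_0h=0$, this gives

$$\mathrm{TV}(P_v,\widetilde P_v)\le C\eta y,\qquad\chi^2(\widetilde P_v\,\|\,P_0)\le C\eta x^2. \tag{13}$$

**Step 4: the attack.** The adversary couples the true data to target data and seizes every machine on which they differ. Those machines follow the protocol on the target data. If more than $\alpha m$ machines would be needed, the adversary does nothing. There are three cases.

- If $\alpha\le D/m$, then $y\le2D/N$. The target is the true data.
- If $\alpha^2\le D/m<\alpha$, then $y\le2\alpha/n$ and $x^2\le2D/N$. Couple each observation maximally to $\widetilde P_v$, independently. By (13), the expected number of altered machines is at most $C\eta\alpha m$.
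- If $D/m<\alpha^2$, then $y\le2\alpha/n$ and $x^2\le2\alpha^2/n$. By (13) and Pinsker's inequality, $\mathrm{TV}(P_v^n,P_0^n)\le C\sqrt\eta\,\alpha$. Couple each machine maximally to $P_0^n$, independently.

By Markov's inequality, the budget is exceeded with probability at most $C\sqrt\eta$. In every case, (12) and (13) show that the target data have Kullback–Leibler divergence at most $C\eta D$ from $P_0^N$. The master's own sample adds at most $C\eta ny\le C\eta D$.

**Step 5: Fano's inequality.** Form $s$ disjoint groups of $P=\lfloor p/s\rfloor$ coordinates. Consider the vectors with one entry $s^{-1/2}$ in each group. Greedy packing gives a set $\mathcal V$ of at least $(\sqrt P/2)^s$ such vectors, any two of which differ in at least $s/2$ groups. Their pairwise distances are at least one, and $\log|\mathcal V|\ge cD$.

For $v$ uniform on $\mathcal V$, Fano's inequality gives

$$\mathbb P(|\widehat\beta-rv|_2\ge r/2)\ge1-\frac{C\eta D+\log2}{cD}-C\sqrt\eta .$$

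This is at least $1/2$ for small $\eta$ and large $p_0$. ∎

### C Proof of Theorem 3

Here $D=s\log\bar p$, and we use $\bar x^2\le\bar y$ throughout. If $C_3\bar y>1$, the algorithm stops at once and the claim holds for $C\ge C_3$. We may therefore assume that $N$ is large.

**Lemma 4** *Let each machine average the same number, at least $n/3$, of independent copies of a vector $\zeta$ of dimension at most $p$. Suppose $\mathbb E|u^{\mathrm T}\zeta|^k\le k!\,C^kv$ for all unit $u$ and integers $k\ge2$. Fix a constant $C'$. With probability at least $1-\exp(-C'D)$, for all attacks and all $I$ with $|I|\le2s'$, the trimmed mean $\widehat g$ satisfies*

$$|(\widehat g-\mathbb E\zeta)_I|_2\le C(\bar x\sqrt v+\bar y),$$

*where the last constant may depend on $C'$.*

*Proof.* Put $b=\lfloor\alpha m\rfloor$, and let $g_j$ be the centred uncorrupted averages. In each coordinate, the trimmed sum lies between the sums of the $m-2b$ smallest and the $m-2b$ largest uncorrupted values. Hence

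$$2\delta m\,|\widehat g_l-\mathbb E\zeta_l|\le\Big|\sum_jg_{jl}\Big|+\max_{|J_l|=2b}\Big|\sum_{j\in J_l}g_{jl}\Big| .$$

Fix $I$, the sets $(J_l)_{l\in I}$, and $u$ in a $1/2$-net of the unit sphere of $\mathbb R^I$. There are at most $\exp[C\{D+s\alpha m\log(3/\alpha)\}]$ choices. Put $w_{jl}=u_l\mathbb I\{j\in J_l\}$, so that $|w_j|_2\le1$ and $\sum_j|w_j|_2^2=2b$. By Bernstein's inequality, except with probability $2\exp(-E)$,

$$\Big|\sum_jw_j^{\mathrm T}g_j\Big|\le C\big(\sqrt{bvE/n}+E/n\big).$$

Take $E$ to be a large multiple of $D+s\alpha m\log(3/\alpha)$ and apply a union bound. The second term then has Euclidean norm over $I$ at most $Cm(\bar x\sqrt v+\bar y)$. The first term is treated in the same way, with $w_j=u$ and $E$ a large multiple of $D$. ∎

Fix an iteration $t$. Let $\beta$ be an $s'$-sparse point of its rounding lattice such that $\Delta=\beta^*-\beta$ has $|\Delta|_2\le(1+\gamma)R_t$. There are at most $\exp(CD)$ such points. Write $e=\epsilon+X^{\mathrm T}\Delta$ and

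$$\tau_z=\mathbb E\psi_z(\epsilon),\qquad v_z=\min\{\tau_z,1-\tau_z\},\qquad A_z=\mathbb E[\psi_z(\epsilon)\{1-\psi_z(\epsilon)\}].$$

**Step 1: population estimates.** Each $h\in\{\psi_z,\,1-\psi_z,\,\psi_z(1-\psi_z)\}$ has $|(\log h)'|\le1/W$. For large $C_2$, Assumption B and independence therefore give

$$\tfrac12\mathbb Eh(\epsilon)\le\mathbb Eh(e)\le2\mathbb Eh(\epsilon).$$

Let $\zeta=\frac12(X-X')\{\psi_z(e)-\psi_z(e')\}$. For both $h=\psi_z$ and $h=1-\psi_z$, we have $|\psi_z(e)-\psi_z(e')|^k\le h(e)+h(e')$. Hence, for unit $u$,

$$\mathbb E|u^{\mathrm T}\zeta|^k\le2v_z\,\mathbb E\big\{|u^{\mathrm T}(X-X')|^k\exp(|X^{\mathrm T}\Delta|/W)\big\}\le k!\,C^kv_z .$$

Put $\mu(w)=\mathbb E\psi_z(\epsilon+w)$. Then $\mu'(0)=A_z/W$, and the same logarithmic bound gives

$$|\mu(w)-\mu(0)-A_zw/W|\le A_z(w/W)^2\exp(|w|/W).$$

Since $\mathbb E\zeta=\operatorname{Cov}\{X,\mu(X^{\mathrm T}\Delta)\}$, for large $C_2$ we obtain

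$$|W\mathbb E\zeta/A_z-\Sigma\Delta|_2\le C|\Delta|_2^2/W\le\gamma R_t. \tag{14}$$

**Step 2: a uniform event.** The logistic density is unimodal with maximum $1/4$, so $\sum_{z\in W\mathbb Z}A_z\le2$. Thus $\mathcal Z=\{z\in W\mathbb Z:A_z\ge N^{-2}\}$ has at most $2N^2$ elements. Apply Lemma 4 to $\zeta$ and to the three scalars $h(e)$. For all $z\in\mathcal Z$, all the lattice points $\beta$ and all $|I|\le2s'$, it gives

$$\begin{gathered}
|(\widehat g-\mathbb E\zeta)_I|_2\le C(\bar x\sqrt{v_z}+\bar y),\\
\tfrac14A_z-C\bar y\le\widehat A_z\le3A_z+C\bar y,\qquad \tfrac14v_z-C\bar y\le\widehat v_z\le3v_z+C\bar y .
\end{gathered} \tag{15}$$

For $z\notin\mathcal Z$, let $H_z$ be the sum of $\psi_z(e_i)\{1-\psi_z(e_i)\}$ over the uncorrupted data. Then $\widehat A_z\le H_z/(2\delta N)$ and $\mathbb EH_z\le2NA_z$. Chernoff's bound gives $\mathbb P(H_z\ge k)\le(NA_z)^k$ for $k\ge6$. These probabilities sum to at most $2N^{2-k}$. Taking $k$ to be a large multiple of $D$ yields $\widehat A_z\le C\bar y$ for all $z\notin\mathcal Z$.

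By a union bound, all these statements hold for all $t<T$ outside an event of probability $T\exp(-D)$. This event depends only on the uncorrupted data, so the adversary's influence on the iterates is covered.

**Step 3: every accepted centre contracts the error.** Suppose $|\widehat\beta^{(t)}-\beta^*|_2\le R_t$. Its rounded version is then one of the lattice points above. Suppose $z$ is accepted. For large $C_3$, Step 2 shows that $z\in\mathcal Z$ and

$$A_z/\widehat A_z\in[1/4,5],\qquad\bar x\sqrt{v_z}+\bar y\le C\widehat A_z/C_3 .$$

The eigenvalues of $\kappa A_z\Sigma/(5\widehat A_z)$ therefore lie in $[8\gamma,1]$. Put $w=\beta+\kappa W\widehat g/(5\widehat A_z)$. Let $J$ be the index set kept by $\mathcal P_{s'}$, and $I=J\cup S$. By (14) and (15), for $C_3$ large in terms of $C_2$,

$$|w_I-\beta^*|_2\le(1-8\gamma)(1+\gamma)R_t+\gamma R_t+CW/C_3\le(1-5\gamma)R_t .$$

If $s'=p$, thresholding changes nothing. Otherwise, no entry of $w$ on $S\setminus J$ exceeds in magnitude any of the at least $s'-s$ entries on $J\setminus S$. Hence

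$$|w_{S\setminus J}|_2^2\le\frac{s}{s'-s}|w_{J\setminus S}|_2^2\le\gamma^2|w_I-\beta^*|_2^2 .$$

In both cases $|\widehat\beta^{(t+1)}-\beta^*|_2\le(1+\gamma)(1-5\gamma)R_t\le R_{t+1}$. By induction, every iterate satisfies $|\widehat\beta^{(t)}-\beta^*|_2\le R_t$.

**Step 4: the algorithm does not stop early.** Suppose $R_t>\rho_1(L\bar x,L\bar y)$ for a large constant $L$. There is then a step with threshold $z_0$ and mean $q$ such that

$$\mathbb P(|\epsilon-z_0|\le R_t)\ge L\{\bar x\sqrt{q(1-q)}+\bar y\}.$$

Take $z\in W\mathbb Z$ with $|z-z_0|\le W$. Then $A_z\ge c\,\mathbb P(|\epsilon-z_0|\le R_t)$.

We have $1-\psi_z\ge1/4$ on $(-\infty,z_0]$ and $\psi_z\ge1/4$ on $[z_0,\infty)$. So $\tau_z\le q+4A_z$ and $1-\tau_z\le1-q+4A_z$, which give $v_z\le2q(1-q)+4A_z$. Consequently

$$\bar x\sqrt{v_z}+\bar y\le CA_z/L+2\sqrt{\bar yA_z}\le CA_z/\sqrt L .$$

For large $L$ we have $z\in\mathcal Z$, and (15) shows that $z$ is accepted.

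The algorithm therefore either completes $T$ iterations or stops with $R_t\le\rho_1(L\bar x,L\bar y)$. Since $R_t\le R_0$, the theorem follows. ∎

### D Verification of the examples

**Example 1.** For $r\le\sigma$, cover the given interval by at most $2\sigma/r$ closed intervals of length $r$. One of them has probability at least $r/(4\sigma)$. Use the step at its midpoint with $r=4\sigma(x+y)$.

**Example 2.** The step at the left endpoint of the support has $\sigma_\psi=0$ and $a_\psi(r)\ge cr$ for small $r$. Conversely, every score satisfies $a_\psi(r)\le2r\|f\|_\infty\operatorname{osc}(\psi)$, where $f$ is the density.

**Example 3.** Put $z_*=(y/x)^{2/k}\le1$ and $r_*=yz_*^{1-k}=x^{2-2/k}y^{2/k-1}\le x$. The step at $z_*$ has $\sigma_\psi\le Cz_*^{k/2}=Cy/x$, and $a_\psi(r)\ge crz_*^{k-1}$ for $r\le1$. Thus $\rho_1\le Cr_*$.

If $x^2\le y$, then $r_*=z_*x^2/y\le z_*$. Let $r\le r_*/2$, and centre an arbitrary score so that $\mathbb E\psi(\epsilon)=0$. Split the integral

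$$a_\psi(r)=\int\psi(z)\{f(z-r)-f(z+r)\}\,dz$$

at $z_*$. The variation of $f$ on $(-\infty,2z_*]$ is at most $Cz_*^{k-1}$, so the lower part is at most $Crz_*^{k-1}\operatorname{osc}(\psi)$. Above $z_*$ we have $|f(z-r)-f(z+r)|\le Cr(1+1/z)f(z)$. By the Cauchy–Schwarz inequality, the upper part is at most $Crz_*^{k/2-1}\sigma_\psi$. Together these give

$$a_\psi(r)\le C(r/r_*)\{x\sigma_\psi+y\operatorname{osc}(\psi)\},$$

and hence $\rho\ge cr_*$. ∎
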